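# Best-Case Learning Rates as a Function of Batch Size: A Sharp Law for Arbitrary Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Mini-batching increases the largest eigenvalue of the curvature matrix and so lowers the maximal learning rate. We determine how much of this increase is unavoidable. Let the per-sample curvature matrices be positive semi-definite of rank at most $r$, as Generalised Gauss-Newton and Fisher matrices are, and let their mean have eigenvalues $\lambda_1\ge\dots\ge\lambda_P$. We prove that the least expected top eigenvalue of a batch of size $B$, over all data distributions with this mean, is $(1+O(B^{-1/5}))\Lambda$, where $\Lambda>\lambda_1$ solves

$$\sum_{a=1}^{P}\frac{\lambda_a}{\big(\sqrt\Lambda-\sqrt{\lambda_a}\big)^2}=rB .$$

The error term is uniform in the dimension, the rank and the spectrum. The lower bound needs no independence between matrix elements and no moment beyond the first. It extends to sampling without replacement, where it is sharp for low-rank spectra. The Marchenko-Pastur prediction equals $\Lambda$ only when the non-zero spectrum is flat. For other spectra, structured data can raise the maximal learning rate above that prediction by a factor of up to two, and asymptotically by no more.

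**Keywords:** Batch Hessian, Random Matrix Theory, Learning Rate Scaling, Sample Covariance Matrices, Alon-Boppana Bounds

## 1. Introduction

A stochastic optimiser sees the curvature of its current batch. Granziol, Zohren and Roberts (2020) made this the basis of a theory of learning rates. They take the maximal learning rate to be $2$ divided by the expected top eigenvalue of the batch Hessian, and they compute that eigenvalue by modelling the sampling noise as a random matrix. The noise is of Wigner type for the Hessian and of Marchenko-Pastur type for the Generalised Gauss-Newton (GGN) matrix.

The elements of a real per-sample Hessian are strongly dependent. Dependence can make batches much sharper than these models predict, for instance when a few samples carry most of the curvature. We ask about the other direction. *Given the full-data curvature matrix, how flat can its batches be, and which data make them flattest?*

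Our results for positive semi-definite curvature are the following.

- An explicit function $\Lambda$ of the full spectrum and the batch size bounds the expected batch sharpness from below, up to a vanishing relative error. This holds for every data set, with or without replacement.
- Under independent sampling the bound is attained for every spectrum. Without replacement it is attained whenever few non-zero eigenvalues lie below an explicit cut-off. In the extremal data, different samples are responsible for different scales of curvature.
- The Marchenko-Pastur prediction lies between $\Lambda$ and $2\Lambda$, and both constants are optimal.
- A companion bound uses the Hessian variance. For isotropic low-rank samples it shows that the semicircle edge is a lower bound, whatever the shape of the bulk.

Sections 2 and 3 give context and an example. Section 4 develops the resolvent inequalities from which Section 5 derives the lower bound. Section 6 constructs the extremal data, Section 7 treats the Hessian variance and Section 8 gives the consequences for learning rates. Section 9 concludes.

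## 2. Motivation

Write $H$ for the full-data matrix and $H_B$ for its batch estimate. Two lower bounds on $\mathbb E\|H_B\|$ are immediate. Convexity gives $\|H\|$, and the fact that $H_B$ has rank at most $rB$ gives $\operatorname{tr}H/(rB)$. They correspond to stagnation at large batch sizes and to linear scaling at small ones. Between these regimes they can both be too small by a factor of four. A sharp bound describes this crossover, and separates the broadening forced by sampling from the broadening that belongs to a particular noise model.

### 2.1 Practical Applicability

**Gradient methods.** The bound is a ceiling on the maximal learning rate which depends only on $r$ and the full spectrum. It is defined by a spectral sum, the kind of quantity that Lanczos quadrature estimates.

**Importance sampling.** Drawing samples independently with unequal probabilities, and reweighting them to remove the bias, preserves both $H$ and $r$. The same ceiling therefore applies to every such scheme.

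**Preconditioned methods.** For a fixed positive-definite preconditioner $C$, all results apply to $C^{-1/2}H_BC^{-1/2}$.

### 2.2 Related Work

**Batch Hessians.** Baskerville et al. (2022) extend the outlier formula of Granziol et al. (2020) to noise with a general limiting spectrum, under a delocalisation hypothesis on its eigenvectors. Andreyev and Beneventano (2024) measure the gap between the batch and full top eigenvalues during training. Neither work optimises over the data.

**Sample covariance matrices.** For $r=1$, $H_B$ is a sample covariance matrix. The edge of the deformed Marchenko-Pastur law was described by Silverstein and Choi (1995), and the outliers by Baik and Silverstein (2006). Chafaï and Tikhomirov (2018) treat the isotropic edge under tail conditions on projections. Ma and Misiakiewicz (2026) and Chen and Lyu (2026) prove local laws and edge universality for general covariance, assuming concentration of quadratic forms. Hypotheses of this kind lead to the Gaussian value, which we show is not the minimum.

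**Matrix concentration.** General two-sided estimates, such as those of Tropp (2016), leave constant and logarithmic gaps. Bandeira et al. (2023) and Brailovskaya and van Handel (2024) compare a random matrix with a free model when certain fluctuation parameters are small relative to powers of $\log P$. Our lower bound has no such condition.

**Universal lower bounds.** The prototype is the Alon-Boppana theorem for regular graphs (Nilli, 1991). The closest results we know are those of Srivastava and Trevisan (2017) and Haikin, Zamir and Gavish (2018). The former construct one adversarial sequence of isotropic vectors which forces the Marchenko-Pastur edges on any online sparsifier. The latter bound the second, third and fourth spectral moments of a random subset of any unit-norm frame by those of the law of Wachter (1980). We know of no earlier sharp lower bound on the top eigenvalue for arbitrary data with a prescribed spectrum.

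**Methods.** The leave-one-out expansion of a resolvent trace is classical (Silverstein and Bai, 1995). The use of resolvents on the real axis to control extreme eigenvalues follows Batson et al. (2012) and Srivastava and Vershynin (2013). The variational formula of Lehner (1999) for free models guided our choice of statement, but is not used in the proofs.

## 3. Illustration of the Key Result

Take $r=1$, independent sampling and $B$ large. Let $H$ have $B/100$ eigenvalues equal to $1$, together with a very large number of very small eigenvalues whose sum is $1.08B$.

| Quantity | Value |
|---|---|
| Full-data sharpness $\lambda_1$ | 1.00 |
| Trace bound $\operatorname{tr}H/B$ | 1.09 |
| Marchenko-Pastur edge of the top eigenspace alone | 1.21 |
| **Least possible batch sharpness $\Lambda$** | **1.44** |
| Batch sharpness for Gaussian data | 2.29 |

To reach $1.44$, let a quarter of the samples be Gaussian in the top eigenspace and the rest be Gaussian in its complement, scaled so that the mean is $H$. The batch matrix is then block diagonal. Its two blocks have norms close to $(1+\sqrt{0.01/0.25})^2=1.44$ and $1.08/0.75=1.44$.

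In general, a direction of curvature $\lambda$ needs $\lambda/(\sqrt x-\sqrt\lambda)^2$ samples of its own to keep the batch sharpness below $x$. Our main theorem says that these costs add, and that sharing samples between directions cannot reduce the total.

## 4. A resolvent approach to the Batch Hessian

Let $X_1,\dots,X_B$ be the curvature matrices of the samples in a batch. They are positive semi-definite $P\times P$ matrices of rank at most $r$. For the GGN matrix of a network with $d_y$ outputs and a convex loss, we may take $r=d_y$. We allow two sampling schemes.

- *Without replacement.* The $X_j$ are drawn uniformly without replacement from a data set of size $N>B$. We set $\beta=B/N$.
- *Independent.* The $X_j$ are i.i.d. with finite mean. We set $\beta=0$.

In both cases we write

$$H=\mathbb EX_1\neq0,\qquad S_k=X_1+\dots+X_k,\qquad H_B=S_B/B .$$

The eigenvalues of $H$ are $\lambda_1\ge\dots\ge\lambda_P$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. We factorise $X_j=Y_jY_j^T$, where $Y_j\in\mathbb R^{P\times r}$ is a fixed measurable function of $X_j$.

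### 4.1 A deterministic trace inequality

**Lemma 1.** *Suppose $S_k\prec zI$. Put $R=(zI-S_k)^{-1}$ and $R_j=(zI-S_k+X_j)^{-1}$. For any $D\in\mathbb R^{P\times P}$ and $T_1,\dots,T_k\in\mathbb R^{r\times r}$, let $Z_j=DY_j+Y_jT_j$. Then*

$$\operatorname{tr}(RDS_kD^T)\le z\operatorname{tr}(RDD^T)-\operatorname{tr}D^2, \tag{1}$$

$$\sum_{j=1}^k\operatorname{tr}(R_jZ_jZ_j^T)\le z\operatorname{tr}(RDD^T)-\operatorname{tr}D^2+\sum_{j=1}^k\|T_j\|_F^2 . \tag{2}$$

*Proof.* The matrix $A=R^{1/2}DR^{-1/2}$ is similar to $D$. Hence

$$\operatorname{tr}\big(RD(zI-S_k)D^T\big)=\|A\|_F^2\ge\operatorname{tr}A^2=\operatorname{tr}D^2,$$

which is (1).

Fix $j$, and put $Q=Y_j^TR_jY_j$ and $U=Y_j^TR_jDY_j$. Since $R_j^{-1}-Y_jY_j^T\succ0$, we have $Q\prec I$. The Woodbury identity gives

$$R=R_j+R_jY_j(I-Q)^{-1}Y_j^TR_j . \tag{3}$$

Using (3) for the first line below and expanding $Z_j$ for the second,

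$$\begin{aligned}
\operatorname{tr}(RDX_jD^T)&=\operatorname{tr}(R_jDX_jD^T)+\operatorname{tr}\big(U^T(I-Q)^{-1}U\big),\\
\operatorname{tr}(R_jZ_jZ_j^T)&=\operatorname{tr}(R_jDX_jD^T)+2\operatorname{tr}(T_j^TU)+\operatorname{tr}(T_j^TQT_j).
\end{aligned}$$

Consequently

$$\operatorname{tr}(RDX_jD^T)+\|T_j\|_F^2-\operatorname{tr}(R_jZ_jZ_j^T)=\big\|(I-Q)^{-1/2}U-(I-Q)^{1/2}T_j\big\|_F^2\ge0 .$$

Summing over $j$ and applying (1) proves (2). ∎

### 4.2 The effect of one more sample

Lemma 1 applies only when the batch is flat, and conditioning on flatness changes the law of the samples. We control this change through the probability that one further sample destroys flatness.

We work in units in which the sharpness threshold is $1$. For $\eta\in(0,1)$ define

$$E_k=\{\|S_k\|\le(1-\eta)B\},\qquad p_k=\mathbb P(E_k).$$

Positivity gives $E_k\subset E_{k-1}$, and $p_B=\mathbb P(\|H_B\|\le1-\eta)$. Let $n=\lfloor\eta B/2\rfloor$ and call $k$ *late* if $B-n<k\le B$. For late $k$ we set $z=k-1$ and, on $E_{k-1}$, $R'=(zI-S_{k-1})^{-1}$. Finally, for $L\ge1$ put

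$$\mu=\max_{j\le B}\|X_j\|,\qquad m_L=B^{-1}\,\mathbb E\big[\mu\,\mathbf 1\{\mu>LB\}\big].$$

**Lemma 2.** *Let $D$ be deterministic, let $T_j=T(X_j)$ for a bounded measurable function $T$, and define $Z_j$ as in Lemma 1. Suppose that $\|D\|\le\kappa$ and $\|Z_j\|_F^2\le\kappa^2\operatorname{tr}X_j$. Then for every late $k$,*

$$\begin{aligned}
&\mathbb E\Big[\mathbf 1_{E_{k-1}}\operatorname{tr}\big(R'(kZ_kZ_k^T-zDD^T)\big)\Big]+p_k\operatorname{tr}D^2-k\,\mathbb E\big[\mathbf 1_{E_k}\|T_k\|_F^2\big]\\
&\qquad\le\frac{2r\kappa^2}{\eta}\Big(p_k+LB(p_{k-1}-p_k)+m_L\Big).
\end{aligned} \tag{4}$$

*Proof.* As $z\ge(1-\eta/2)B$, we have $\|R\|\le2/(\eta B)$ on $E_k$ and $\|R'\|\le2/(\eta B)$ on $E_{k-1}$. The samples $X_1,\dots,X_k$ are exchangeable and $E_k$ is symmetric in them. Integrating (2) over $E_k$ therefore gives

$$k\,\mathbb E\big[\mathbf 1_{E_k}\operatorname{tr}(R'Z_kZ_k^T)\big]\le z\,\mathbb E\big[\mathbf 1_{E_k}\operatorname{tr}(RDD^T)\big]-p_k\operatorname{tr}D^2+k\,\mathbb E\big[\mathbf 1_{E_k}\|T_k\|_F^2\big]. \tag{5}$$

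By (3), on $E_k$ the matrix $R-R'$ is positive semi-definite, with rank at most $r$ and norm at most $2/(\eta B)$. The first term on the right of (5) is thus at most

$$z\,\mathbb E\big[\mathbf 1_{E_{k-1}}\operatorname{tr}(R'DD^T)\big]+\frac{2r\kappa^2}{\eta}\,p_k .$$

Replacing $E_k$ by $E_{k-1}$ on the left of (5) adds at most

$$\frac{2r\kappa^2}{\eta}\cdot\frac kB\;\mathbb E\big[\mathbf 1_{E_{k-1}\setminus E_k}\|X_k\|\big].$$

The part of this expectation where $\|X_k\|\le LB$ is at most $LB(p_{k-1}-p_k)$. On the remaining part, $X_k$ is the only one of the first $k$ samples with norm above $LB$, because $E_{k-1}$ holds. The $k$ events obtained by giving this role to each sample in turn are disjoint. By exchangeability, the remaining part is at most $Bm_L/k$. Combining these bounds proves (4). ∎

We shall twice use the following observation. If $0<s\le1$ and $p_{k-1}\ge(1+s)p_k$ for every late $k$, then

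$$p_B\le(1+s)^{-n}\le2e^{-s\eta B/4}. \tag{6}$$

## 5. Main Result

Set $\psi_\beta(u)=0$ for $0\le u\le\beta$, and for $\beta<u<1$ set

$$\psi_\beta(u)=\frac{u}{\big(\sqrt{1-\beta}-\sqrt{u-\beta}\big)^2}=u\left(\frac{\sqrt{1-\beta}+\sqrt{u-\beta}}{1-u}\right)^2 .$$

The second form shows that $\psi_\beta(u)/u$ is non-decreasing in $u$, and that $\psi_b\ge\psi_\beta$ when $b\le\beta$. For $x>\lambda_1$ define

$$\Psi_\beta(x)=\sum_{a=1}^P\psi_\beta(\lambda_a/x),\qquad\Lambda=\min\{x>\lambda_1:\Psi_\beta(x)\le rB\}. \tag{7}$$

The minimum exists because $\Psi_\beta$ is right-continuous and non-increasing, with limits $\infty$ at $\lambda_1$ and $0$ at infinity. For $\beta=0$, (7) is the equation in the abstract.

**Theorem 3.** *Under either sampling scheme, and for all $P$, $r$ and $B$, the following hold.*

*(i) With no further assumption,*

$$\mathbb E\|H_B\|\ge\big(1-6B^{-1/5}\big)\Lambda .$$

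*(ii) Let $\varepsilon\in(0,1)$ and $K\ge1$. If $\lambda_1\le(1-\varepsilon)\Lambda$ and $\|X_1\|\le KB\Lambda$ almost surely, then*

$$\mathbb P\big(\|H_B\|\le(1-\varepsilon)\Lambda\big)\le2\exp\left(-\frac{\varepsilon^5B}{4096K}\right).$$

The norm condition in (ii) is weak: a single sample of norm above $B\Lambda$ already forces $\|H_B\|>\Lambda$. Both parts rest on the next lemma, which chooses the matrix $D$.

**Lemma 4.** *Let $\delta\in(0,1)$. Suppose that all eigenvalues of $H$ lie in $(\beta,1-\delta]$ and that $\Psi_\beta(1)\ge(1+\delta)rB$. Then for every late $k$,*

$$\frac{\delta^3\eta B}{8}\,p_k\le p_k+LB(p_{k-1}-p_k)+m_L . \tag{8}$$

*Proof.* Put $t=k/(N-k+1)$ and $b=t/(1+t)=k/(N+1)$, with $t=b=0$ for independent sampling. In both cases $b\le\beta$. Define the commuting symmetric matrices

$$W=\left(\frac{H-bI}{1-b}\right)^{1/2},\qquad F=(I-W)^{-1},\qquad D=F-I=WF .$$

They satisfy $W^2=(1+t)H-tI$ and $I-W^2\succeq\delta I$. Since $F=(I+W)(I-W^2)^{-1}$, we get $\|D\|\le\|F\|\le2/\delta$. We apply Lemma 2 with $T_j=I_r$, so that $Z_j=FY_j$, and with $\kappa=2/\delta$.

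Write $\mathbb E'$ for expectation given $X_1,\dots,X_{k-1}$. Without replacement, $k\,\mathbb E'X_k=t(NH-S_{k-1})$ and $tN=k+tz$. Under both schemes, therefore,

$$k\,\mathbb E'X_k=(k+tz)H-tS_{k-1}\succeq z(1+t)H-tS_{k-1}.$$

On $E_{k-1}$ we may apply (1) to $S_{k-1}$, with $F$ in place of $D$. This gives

$$\begin{aligned}
k\,\mathbb E'\operatorname{tr}(R'FX_kF)&\ge z(1+t)\operatorname{tr}(R'FHF)-t\big(z\operatorname{tr}(R'F^2)-\operatorname{tr}F^2\big)\\
&=z\operatorname{tr}(R'D^2)+t\operatorname{tr}F^2 .
\end{aligned}$$

The terms containing $R'$ now cancel in (4). As $p_{k-1}\ge p_k$ and $k\le B$, the left side of (4) is at least

$$p_k\big(\operatorname{tr}(D^2+tF^2)-rB\big).$$

The matrix $D^2+tF^2=(1+t)HF^2$ has eigenvalues $\psi_b(\lambda_a)\ge\psi_\beta(\lambda_a)$. The left side of (4) is thus at least $\delta rBp_k$. Dividing by $2r\kappa^2/\eta=8r/(\delta^2\eta)$ gives (8). ∎

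*Proof of Theorem 3.* We start with a reduction common to both parts. Given $\delta\in(0,\tfrac12)$, rescale the samples so that $(1-\delta)\Lambda=1$, and suppose that $\lambda_1\le1-\delta$. Since $\lambda_1<1+\delta<\Lambda$ and $\psi_\beta(u)/u$ is non-decreasing,

$$\Psi_\beta(1)\ge(1+\delta)\Psi_\beta(1+\delta)>(1+\delta)rB .$$

Now compress every sample to the span of the eigenvectors of $H$ with eigenvalue above $\beta$. This preserves positivity, the rank bound and $\Psi_\beta(1)$, and it cannot increase $\|X_j\|$ or $\|H_B\|$. It therefore suffices to treat the compressed samples, for which (8) holds.

(i) Take $\delta=3B^{-1/5}$. The claim is empty unless $\delta<\tfrac12$. It is enough to show that $\mathbb E\|H_B\|\ge1-\delta$, because $1-\delta=(1-\delta)^2\Lambda\ge(1-2\delta)\Lambda$. If $\lambda_1>1-\delta$, this follows from Jensen's inequality.

Otherwise we make the reduction. We may also assume $\mathbb E\|H_B\|\le1$, and then $m_1\le1$ because $\mu\le\|S_B\|$. Summing (8) over the $n$ late indices, with $L=1$, gives

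$$\frac{\delta^3\eta B}{8}\,n\,p_B\le2n+B .$$

If $\eta B\ge2$, then $n\ge\eta B/4$, and so

$$\mathbb P(\|H_B\|\le1-\eta)\le\frac{48}{\delta^3\eta^2B}.$$

If $\eta B<2$, the same bound holds because its right side exceeds $1$. Integrating over $\eta$ and using $\delta^5B=243$, we obtain

$$1-\mathbb E\|H_B\|\le\int_0^1\min\left\{1,\frac{48}{\delta^3\eta^2B}\right\}d\eta\le2\sqrt{\frac{48}{\delta^3B}}=\frac89\,\delta .$$

(ii) The claim is empty unless $\varepsilon^4B\ge256$. Take $\delta=\eta=\varepsilon/2$. After rescaling, $\lambda_1\le(1-\varepsilon)\Lambda\le1-\delta$. Hence the reduction applies, and the probability in question is at most $p_B$. As $\Lambda\le2$, the choice $L=2K$ gives $m_L=0$. Then (8) reads

$$\frac{\varepsilon^4B}{128}\,p_k\le p_k+2KB(p_{k-1}-p_k).$$

Thus $p_{k-1}\ge(1+s)p_k$ with $s=\varepsilon^4/(512K)$, and (6) completes the proof. ∎

**Comments on the Proof.** The resolvent need not concentrate, and we never estimate it. Lemma 1 reduces everything to expressions linear in the resolvent, and $D$ is chosen so that these cancel. For $\beta=0$, scalar choices of $D$ on the leading eigenspaces would give only $\max_a\lambda_a(1+\sqrt{a/(rB)})^2$, which is the value $1.21$ in Section 3. The sharp bound needs a matrix $D$, which in general does not commute with the batch matrix. Inequality (1) shows that the resulting error has the favourable sign.

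**Remark 5.** The Hessian of a sample is its GGN matrix plus a term linear in the derivative of the loss with respect to the network output. For squared loss this term vanishes at an interpolating point, where Theorem 3 therefore applies to the Hessian itself.

Part (i) also applies to the top eigenvalue of the batch Hessian under independent sampling, for squared or softmax cross-entropy loss, when the network outputs the true conditional means or class probabilities. In that case the GGN matrix depends only on the input, and the second term (assumed integrable) has conditional mean zero. The claim follows from Jensen's inequality given the inputs.

## 6. Data that attain the bound

**Theorem 6.** *(i) There is an absolute constant $C$ with the following property. For every non-zero $H\succeq0$ and all $r$ and $B$, some distribution on positive semi-definite matrices of rank at most $r$ has mean $H$ and, under independent sampling,*

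$$\mathbb E\|H_B\|\le\big(1+CB^{-1/5}\big)\Lambda .$$

*(ii) Fix $r$ and $\beta\in(0,1)$, and let $N\to\infty$ with $B=\beta N$. Let $H=H^{(N)}$ be non-zero positive semi-definite matrices of any dimensions, with $o(N)$ eigenvalues in $(0,\beta\Lambda]$. Then there are data sets of $N$ positive semi-definite matrices of rank at most $r$, with mean $H$, for which sampling without replacement gives $\mathbb E\|H_B\|\le(1+o(1))\Lambda$.*

The condition in (ii) holds whenever $H$ has rank $o(N)$. We prove (i) here and (ii) in Appendix A.

We use two standard facts about a $P\times m$ standard Gaussian matrix $G$ and a fixed $A\succeq0$:

$$\mathbb E\|A^{1/2}G\|\le\sqrt{\operatorname{tr}A}+\sqrt{m\|A\|},\qquad\operatorname{Var}\|A^{1/2}G\|\le\|A\| . \tag{9}$$

The first is Chevet's inequality in the form of Gordon (1985). The second is the Gaussian Poincaré inequality.

*Proof of (i).* Rescale so that $\Lambda=1$. Let $J=\lceil B^{1/5}\rceil+1$ and $h=1/J$. For $1\le j\le J$, let $A_j$ be the part of the spectral decomposition of $H$ with $\sqrt{\lambda_a}\in[(j-1)h,jh)$. Let $w_j$ be the sum of $\psi_0(\lambda_a)/(rB)$ over these eigenvalues. Then

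$$\sum_jw_j=1,\qquad\operatorname{tr}A_j\le\big(1-(j-1)h\big)^2\,rB\,w_j . \tag{10}$$

To generate a sample, choose the label $j$ with probability $\pi_j=(1-h)w_j+h^2$, draw a $P\times r$ standard Gaussian matrix $G$, and set

$$X=\frac{1}{r\pi_j}A_j^{1/2}GG^TA_j^{1/2}.$$

This has mean $H$ and rank at most $r$.

Let $n_j\sim\mathrm{Bin}(B,\pi_j)$ count the samples in the batch with label $j$. The ranges of the $A_j$ are orthogonal, so $\|H_B\|=\max_js_j^2$, where

$$s_j=\frac{\|A_j^{1/2}G_j\|}{\sqrt{rB\pi_j}}$$

and, given the labels, $G_j$ is a $P\times rn_j$ standard Gaussian matrix. By (9) and (10),

$$s_j\le\frac{1-(j-1)h}{\sqrt{1-h}}+jh\sqrt{\frac{n_j}{B\pi_j}}+\zeta_j,\qquad\mathbb E\zeta_j^2\le\frac1{B\pi_j},$$

where $\zeta_j$ is the deviation of $s_j$ from its conditional mean. Also

$$\mathbb E\left(\sqrt{\frac{n_j}{B\pi_j}}-1\right)^2\le\mathbb E\left(\frac{n_j}{B\pi_j}-1\right)^2\le\frac1{B\pi_j}.$$

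As $\pi_j\ge h^2$ and $jh\le1$, it follows that $s_j\le(1+h)/\sqrt{1-h}+\xi_j$, with $\xi_j\ge0$ and $\mathbb E\xi_j^2\le4/(Bh^2)$. Bounding $\max_j\xi_j^2$ by $\sum_j\xi_j^2$ gives

$$\big(\mathbb E\|H_B\|\big)^{1/2}\le\frac{1+h}{\sqrt{1-h}}+\frac{2}{\sqrt{Bh^3}}=1+O(B^{-1/5}).\qquad∎$$

## 7. Extension to a prescribed Hessian variance

The rank is a pessimistic measure when each sample has a few large eigenvalues and many small ones. Granziol et al. (2020) express their predictions through the Hessian variance, and Lemma 2 also gives a bound in those terms.

In this section sampling is independent. Put $V=\mathbb EX_1^2$, so that $\mathbb E(H_B-H)^2=(V-H^2)/B$. The samples are almost surely supported on the range of $H$, so we may assume $H\succ0$.

**Theorem 7.** *Suppose $\|X_1\|\le\ell$ almost surely, and put $\rho=\operatorname{tr}V/(r\ell^2)\in(0,1]$. Let $\delta\in(0,1)$ and $x\ge\max\{\lambda_1/(1-\delta),\,\ell/B\}$ satisfy*

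$$\operatorname{tr}\Big[\big(V(\sqrt{xH}-H)^{-1}\big)^2\Big]\ge(1+\delta)B\operatorname{tr}V . \tag{11}$$

*Then $\mathbb P\big(\|H_B\|\le(1-\delta)x\big)\le2\exp(-\rho\delta^5B/72)$.*

*Proof.* Rescale so that $x=1$. Take $D=V(H^{1/2}-H)^{-1}$ and $T_j=Y_j^TY_j$. Then $Z_j=(D+X_j)Y_j$, $\mathbb E\|T_j\|_F^2=\operatorname{tr}V$ and $DH+V=DH^{1/2}$.

The block matrix with rows $(X_1,X_1^2)$ and $(X_1^2,X_1^3)$ is positive semi-definite. Taking its expectation and then a Schur complement gives $\mathbb EX_1^3\succeq VH^{-1}V$. Hence

$$\mathbb EZ_kZ_k^T=DHD^T+DV+VD^T+\mathbb EX_1^3\succeq(DH+V)H^{-1}(DH+V)^T=DD^T .$$

By independence, the first term in (4) is non-negative.

From $V\preceq\ell H$ we get $\|VH^{-1/2}\|\le\ell\sqrt{\lambda_1}$. Therefore

$$\|D\|+\ell\le\frac{\ell}{1-\sqrt{\lambda_1}}\le\frac{2\ell}{\delta},$$

and we may take $\kappa=2\ell/\delta$. Choose $\eta=\delta$ and $L=1$. Then $m_1=0$, since $\ell\le B$. Using (11) and $\mathbb E[\mathbf 1_{E_k}\|T_k\|_F^2]\le p_{k-1}\operatorname{tr}V$, inequality (4) becomes

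$$B\operatorname{tr}V\,\big((1+\delta)p_k-p_{k-1}\big)\le\frac{8r\ell^2}{\delta^3}\big(p_k+B(p_{k-1}-p_k)\big).$$

As $\rho\le1$, this gives $\rho\delta^4Bp_k\le8p_k+9B(p_{k-1}-p_k)$. The claim is empty unless $\rho\delta^4B\ge16$. In that case (6) applies with $s=\rho\delta^4/18$. ∎

As an example, let $H=\lambda I$ and $V=B\sigma^2I$. As $\delta\to0$, the threshold in (11) is

$$x=\lambda+2\sigma+\frac{\sigma^2}{\lambda}.$$

The inequality $(\operatorname{tr}X_1)^2\le r\operatorname{tr}X_1^2$ gives $\lambda^2\le(r/P)B\sigma^2$. Thus $\mathbb E(H_B-H)^2$ lies between $(1-r/P)\sigma^2I$ and $\sigma^2I$. For $r\ll P$, the term $2\sigma$ is therefore the semicircle edge $2\sigma_\epsilon\sqrt{P/B}$ of Granziol et al. (2020), from which they derive their square root rule. Here it is a lower bound that does not require a semicircle law.

## 8. Learning rates as a function of batch size

We use the criterion of Granziol et al. (2020), under which the maximal learning rate is $2/\mathbb E\|H_B\|$. It concerns descent on the current batch, and differs from long-run mean-square stability (Mulayoff and Michaeli, 2024).

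### 8.1 The best-case scaling rule

By Theorems 3 and 6, the supremum of the maximal learning rate over all data distributions with mean $H$ is $(1+O(B^{-1/5}))\alpha_*$ as $B\to\infty$, where $\alpha_*=2/\Lambda$. Expanding $\psi_0$ in powers of $\sqrt u$ gives

$$rB=\sum_a\frac{\alpha_*\lambda_a}{\big(\sqrt2-\sqrt{\alpha_*\lambda_a}\big)^2}=\sum_{m\ge2}(m-1)\Big(\frac{\alpha_*}{2}\Big)^{m/2}\operatorname{tr}H^{m/2}.$$

The series is increasing and convex in $\alpha_*$, and diverges at $2/\lambda_1$. Hence $\alpha_*$ is increasing and concave in $B$, with limit $2/\lambda_1$. The first term gives the linear rule $\alpha_*\approx2rB/\operatorname{tr}H$. The first correction to that rule is governed by the fractional moment $\operatorname{tr}H^{3/2}$.

For sampling without replacement, suppose that $H$ has $d<r(N-B)$ non-zero eigenvalues, all equal to $\lambda$. Solving (7) gives

$$\Lambda=\lambda\left(\sqrt{1-\frac d{rN}}+\sqrt{\frac d{r\mathfrak b}}\right)^2,\qquad\mathfrak b=\frac{B}{1-B/N}.$$

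The effective batch size $\mathfrak b$ used by Granziol et al. (2020) thus also appears in the distribution-free bound.

### 8.2 Comparison with the Marchenko-Pastur prediction

For independent Gaussian samples $X=r^{-1}H^{1/2}GG^TH^{1/2}$, random matrix theory predicts the batch sharpness

$$\Lambda_{\mathrm{MP}}=\min_{y>\lambda_1}\;y\left(1+\frac1{rB}\sum_a\frac{\lambda_a}{y-\lambda_a}\right).$$

This is the right end of the support of the deformed Marchenko-Pastur law (Silverstein and Choi, 1995).

**Proposition 8.** *For $\beta=0$ we have $\Lambda\le\Lambda_{\mathrm{MP}}\le2\Lambda$. The first inequality is an equality exactly when all non-zero eigenvalues of $H$ coincide. The constant $2$ cannot be lowered, even as $B\to\infty$.*

*Proof.* Let $y$ be the minimiser and put $x=\Lambda_{\mathrm{MP}}>y$. Rearranging the definition gives

$$rB=\sum_a\frac{\lambda_a}{x+\lambda_a-y-x\lambda_a/y}\ge\sum_a\frac{\lambda_a}{(\sqrt x-\sqrt{\lambda_a})^2},$$

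where we used $y+x\lambda_a/y\ge2\sqrt{x\lambda_a}$. Hence $\Lambda\le x$. Equality requires $\lambda_a=y^2/x$ for every non-zero eigenvalue. Conversely, if there are $d$ non-zero eigenvalues, all equal to $\lambda$, then both quantities equal $\lambda(1+\sqrt{d/(rB)})^2$.

For the upper bound, take $y=\Lambda$ in the definition of $\Lambda_{\mathrm{MP}}$ and use $\Lambda-\lambda_a\ge(\sqrt\Lambda-\sqrt{\lambda_a})^2$.

Finally, let $H$ have one eigenvalue equal to $1$ and $d$ eigenvalues equal to $rB/d$. Then $\Lambda_{\mathrm{MP}}\ge\lambda_1+\operatorname{tr}H/(rB)\ge2$. For fixed $x>1$,

$$\lim_{d\to\infty}\Psi_0(x)=\frac1{(\sqrt x-1)^2}+\frac{rB}x,$$

which is less than $rB$ for large $B$. So $\Lambda$ can be made arbitrarily close to $1$. ∎

In the last example, the Gaussian model moves the outlier from $1$ to about $2$, while the data of Theorem 6 leave it near $1$. The outlier shift of spiked models is therefore not forced by the full spectrum. It depends on how the samples couple the outlier direction to the remaining directions.

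## 9. Conclusion

We have found, to leading order in the batch size, the least batch sharpness compatible with a given full-data spectrum. It gives a ceiling on the maximal learning rate which holds for all data and is attained when samples specialise by curvature scale. The ceiling exceeds the Marchenko-Pastur prediction by a factor between one and two.

The results have three limitations. First, we have not optimised the error term. Theorem 3(i) is informative only for $B>6^5$, and constant scalar samples show that its exponent $1/5$ cannot be raised beyond $1/2$. Second, without replacement the lower bound always holds, but we do not claim that it is sharp when a number of non-zero eigenvalues proportional to $N$ lie below $\beta\Lambda$. Third, indefinite per-sample Hessians are covered only as in Remark 5.

## Appendix A. Attainment without replacement

Write $\theta(s)=\arcsin\sqrt s$. We use the following known result (Wachter, 1980; Johnstone, 2008). If $\beta,\gamma>0$ and $\beta+\gamma<1$, the squared norm of a $\lfloor\gamma M\rfloor\times\lfloor\beta M\rfloor$ submatrix of an $M\times M$ Haar orthogonal matrix converges in probability to $\sin^2(\theta(\beta)+\theta(\gamma))$ as $M\to\infty$.

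The norm of a submatrix is at most $1$ and increases with its size. Hence, for all $\beta,\gamma\in(0,1)$, a submatrix chosen independently of the matrix, with at most $\gamma M$ rows and $(\beta+o(1))M$ columns, has squared norm at most $\phi(\gamma)+o(1)$ in probability, where

$$\phi(\gamma)=\sin^2\big(\min\{\pi/2,\ \theta(\beta)+\theta(\gamma)\}\big).$$

*Proof of Theorem 6(ii).* Rescale so that $\Lambda=1$, and fix $h\in(0,\beta)$.

**Classes of eigenvalues.** Let $v_j=\beta(1+h)^{j-1}$ for $1\le j\le J$, where $J$ is the largest index with $v_J<1$. Class $j$ consists of the eigenvalues in $(v_j,(1+h)v_j]$, and class $0$ consists of those in $(0,\beta]$. Let $P_j$ be the size of class $j$, and let $A_j$ be the diagonal matrix of its eigenvalues. For $j\ge1$ put

$$\gamma_j=\frac{\beta}{v_j}\Big(\sqrt{1-\beta}-\sqrt{v_j-\beta}\Big)^2\in(0,1-\beta].$$

The subtraction formula for the sine gives $\theta(\gamma_j)=\theta(\beta/v_j)-\theta(\beta)$, so $\phi(\gamma_j)=\beta/v_j$. Every eigenvalue $u$ in class $j$ has $\psi_\beta(u)\ge\beta/\gamma_j$. Since $\Psi_\beta(1)\le rB$, we obtain

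$$\sum_{j\ge1}\frac{P_j}{\gamma_j}\le rN .$$

**The data set.** Let $M_0=P_0$ and, for $j\ge1$,

$$M_j=\left\lceil(1-h)\frac{P_j}{\gamma_j}+\frac{hrN}{2J}\right\rceil .$$

For $j\ge1$, $M_j$ is of order $N$ and $P_j/M_j\le\gamma_j/(1-h)<1$. As $P_0=o(N)$, we have $\sum_{j\ge0}M_j\le rN$ for large $N$.

Let $O_j$ consist of the first $P_j$ rows of an $M_j\times M_j$ Haar orthogonal matrix. In an eigenbasis of $H$, form the block diagonal matrix with blocks $\sqrt N\,A_j^{1/2}O_j$, and pad it with zeros to a $P\times rN$ matrix $Y$. Then $YY^T=NH$. Divide the columns of $Y$ into $N$ groups of $r$, and let each sample be the sum of the outer products of the columns in one group. These $N$ samples have mean $H$ and rank at most $r$.

**The batch matrix.** A batch selects a set of columns, so $H_B$ is block diagonal. Since $H_B\preceq H/\beta$, block $0$ has norm at most $1$. For $j\ge1$, the number of columns selected from block $j$ has mean $\beta M_j$ and variance $O(N)$. The selection is independent of $O_j$. In probability, block $j$ therefore has norm at most

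$$\frac{(1+h)v_j}{\beta}\,\phi\!\left(\frac{\gamma_j}{1-h}\right)+o(1).$$

The function $\phi$ is uniformly continuous on $[0,1]$, and $\phi(\gamma_j)=\beta/v_j$. This expression is thus at most $1+\omega(h)+o(1)$, where $\omega$ depends only on $\beta$ and $\omega(h)\to0$ as $h\to0$.

The number of blocks is fixed, and $\|H_B\|\le1/\beta$ always. The expectation of $\|H_B\|$ over both the batch and the $O_j$ is therefore at most $1+\omega(h)+o(1)$. Some realisation of the $O_j$ does at least as well as this average. Letting $h\to0$ sufficiently slowly with $N$ completes the proof. ∎
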